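# How succinct can color coding be? Space bounds for read-only treelet urns

Claude

*Autonomous unpublished manuscript*

## Abstract

Color-coding motif counters preprocess a colored $n$-node graph into a table, or *urn*, from which one can draw a uniform colorful copy of any $k$-node tree. The table is their main bottleneck: it holds up to about $3.96^k$ counts per node, each of up to $k\log n$ bits. We study how far it can be shrunk when it is read-only and each sample may read polylogarithmically many adjacency lists. All bounds are for fixed $k$ and large $n$.

For worst-case colorings and $k\ge 8$, we show that $\Theta\big((2\sqrt\alpha)^k k^{-2}\,n\log\log n\big)$ bits are necessary and sufficient, where $\alpha$ is Otter's constant and $2\sqrt\alpha\approx3.44$. The lower bound is unconditional and holds for every encoding.

The exponential cost remains without colors. For every $k\ge26$ there is a single tree whose near-uniform sampling in uncolored graphs takes $\Theta(2^kk^{-1/2}\,n\log\log n)$ bits, and no single tree takes more than $O(2^k\,n\log\log n)$. For random colorings and $k\geq 26$ we prove the weaker lower bound $\Omega(1.27^k\,n\log\log n)$.

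## 1 Introduction

Counting the small connected induced subgraphs of a graph, called graphlets or motifs, is a basic task in graph mining. Some of the most scalable methods rest on the color coding technique of Alon, Yuster and Zwick [1]. A *build-up phase* colors the nodes with $k$ colors and counts, at every node, the colorful copies of every small rooted tree, or *treelet*. A *sampling phase* uses these counts to draw random $k$-node treelets, and hence random graphlets [8].

Bressan, Leucci and Panconesi [10] brought this approach to graphs with billions of edges. They also showed that the table can serve a request $\operatorname{sample}(T)$ for a prescribed shape $T$. Their adaptive algorithm AGS uses such requests to reach very rare motifs. Much of their effort goes into making the table small. They encode treelets as short integers, store counts with a variable-length code, and use balanced decompositions to skip one round of the dynamic program. Even so, the table grows exponentially with $k$.

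This raises three questions. How many rounds can be skipped? How few bits does a count need? Could an entirely different data structure avoid exponential space?

The last question cannot be settled by showing that the counts are incompressible. A sampler does not have to report any count. It also has access to the graph, so it can recompute what it needs and correct errors by rejection.

### 1.1 Our results

We allow an arbitrary read-only table. The sampler pays only for *scans*, where a scan returns the whole adjacency list of one node. The basic sampler of [8, 10] makes at most $k-1$ scans. We allow $t$ scans in expectation, for any $2k\le t\le n^{o(1)}$, and write
$$\lambda=\log\frac{\log n}{\log t}.$$
For polylogarithmic $t$ we have $\lambda=(1-o(1))\log\log n$.

The following bounds on the table size hold for fixed $k$ and all large $n$. They are in units of $n\lambda$ bits, and the hidden constants are absolute.

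| Task | Lower bound | Upper bound |
|---|---|---|
| All shapes, colorful copies, worst-case coloring ($k\ge8$) | $\Omega((2\sqrt\alpha)^k/k^2)$ | $O((2\sqrt\alpha)^k/k^2)$ |
| The worst single shape, all copies, near-uniform ($k\ge26$) | $\Omega(2^k/\sqrt k)$ | $O(2^k)$ |
| All shapes, colorful copies, random coloring ($k\ge26$) | $\Omega(1.27^k)$ | $O((2\sqrt\alpha)^k/k^2)$ |

The first row is tight in $k$, $n$ and $t$ simultaneously. For comparison, the full count table has up to $\Theta((1+\alpha)^k/k^{3/2})$ exact counts per node. Counts of branches with more than $k/2$ nodes can all be dropped, and the rest can be cut to about $\lambda$ bits each, while the samples stay exactly uniform. After that, no encoding can save more than a constant factor in the worst case.

The second row does not mention colors, so it applies to any replacement for color coding in this model. In the third row we do not determine the base of the exponential.

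**Technical contributions.** The first upper bound combines known ideas. The second uses the skew Bollobás theorem to show that the relevant counts of an $h$-node branch at a given node fall into only $\binom kh$ orders of magnitude, however many colorings are used.

The main contribution is the lower bound. To convey the idea, give each node of a bipartite graph a *level* in each of $M$ *channels*. Call an edge heavy for a channel if its ends have the same level there. We arrange that heavy edges are very rare, yet carry almost all copies of the requested tree. A sampler that has scanned one end of a heavy edge must then single out the other end among many neighbors, without scanning them all. We show that this ability lets one decode a constant fraction of all levels from the table.

**Remark.** The model has limits. It charges for the number of lists read and not for their length. It excludes samplers that keep state between requests, such as the neighbor buffering of [10]. The upper bounds concern the final table and not the working memory of the build-up. They support $\operatorname{sample}(T)$, which is what AGS uses, but not the rooted queries of [10]. Finally, the hard graphs need $n$ very large compared with $k$.

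**Manuscript organization.** Sections 1.2 and 1.3 discuss related work and define the model. Section 2 recalls the count table. Section 3 proves the upper bounds and Section 4 the lower bounds.

### 1.2 Related work

The closest work is [8, 10], where the urn takes $2^{O(k)}n$ words. The approach was recently extended to hypergraphs [9]. Bressan [6] obtained near-uniform samples by combining several colorings. He also gave a uniform graphlet sampler that uses $O(n)$ words, but it does not let the user choose a shape.

In the streaming model, a constant number of passes with $o(n)$ memory cannot sample graphlets [5], and $O(1/c)$ passes with $\tilde O(n^{1+c})$ memory suffice for the preprocessing [7]. We know of no earlier lower bound for treelet urns that is superlinear in $n$ or exponential in $k$.

Our model is a version of the systematic data structure model [13]. Bringmann and Larsen [11] proved tight bounds there for sampling from an explicit array of weights. Here the weights are implicit in a graph. Cell-probe sampling lower bounds such as [22] concern a different problem, that of generating one fixed distribution.

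We borrow several ideas. Splitting a pattern in halves appears in [3], and storing only the exponent of a count goes back to Morris [19]. Correcting approximate counts by rejection is due to Jerrum, Valiant and Vazirani [14], and is used for joins in [23]. Set-pair inequalities [4, 12] underlie representative families [18], which were adapted to approximate counting in [16].

The lower bound is in the spirit of lopsided set disjointness [17, 21] and uses information-theoretic tools as in [2]. As in the multiphase problem [15], one difficulty is that the table depends on the inputs of both players.

### 1.3 Preliminaries and notation

Logarithms are binary and $[a]=\{1,\dots,a\}$. The host graph $G$ has node set $[n]$ and $m$ edges. An *embedding* of a tree $T$ is an injective edge-preserving map into $G$. Its image is a *copy*, not necessarily induced. A uniform embedding gives a uniform copy. Given a coloring $\chi:[n]\to[k]$, a copy is *colorful* if its colors are distinct.

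Let $r_h$ be the number of unlabeled rooted trees on $h$ nodes, with $r_0=1$. Otter [20] proved that $r_h=\Theta(\alpha^hh^{-3/2})$, where $\alpha\approx2.956$.

An *urn* has two parts.

- The *build-up* maps the input to a table of $S$ bits. It may be randomized.
- The *sampler* receives the table, the coloring if there is one, a requested $k$-node tree $T$, and fresh random bits. It may scan nodes adaptively, and a scan returns the set of neighbors. It keeps no state between requests.

The *target copies* are the colorful copies of $T$ if $G$ is colored, and all copies otherwise. A table is *$\epsilon$-correct* if, for every allowed request that has a target copy, the sampler makes at most $t$ scans in expectation and its output is within total variation distance $\epsilon$ of a uniform target copy.

Throughout, $k$ and $\epsilon$ are fixed, $n\to\infty$, and $2k\le t=t(n)\le n^{o(1)}$. Hence $\lambda\to\infty$. Terms $o(\cdot)$ may depend on $k$, $\epsilon$ and the function $t$.

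We write $\mathbb H$, $\mathbb I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The relative entropy $d(p\|q)$ of two Bernoulli laws satisfies $d(p\|q)\ge(\sqrt p-\sqrt q)^2$.

## 2 Color coding and the count table

Let $F$ be a rooted tree and $C$ a set of $|F|$ colors. Let $c(F,C,u)$ be the number of embeddings of $F$ that send the root to $u$ and have color set $C$. Define the *branch count*
$$b(F,C,v)=\sum_{u\sim v}c(F,C,u).\tag{1}$$
Let $F_1,\dots,F_d$ be the subtrees at the children of the root. If $\chi(u)\notin C$ then $c(F,C,u)=0$. Otherwise
$$c(F,C,u)=\sum_{C_1\sqcup\dots\sqcup C_d=C\setminus\{\chi(u)\}}\ \prod_{i=1}^d b(F_i,C_i,u),\tag{2}$$
where $|C_i|=|F_i|$. This is the usual dynamic program [1, 8], arranged so that only (1) looks at the graph.

We root each requested tree $T$ at a centroid. For $z\in T$, let $T_z$ be the subtree at $z$ and $d_z$ the number of children of $z$. Then $|T_z|\le k/2$ for every non-root $z$.

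## 3 A smaller treelet database

### 3.1 Sampling from rounded counts

Let $\gamma=(t/k)^{1/k}\ge2^{1/k}$. We *round* a positive count $b$ to $\lfloor\gamma^e\rfloor$, where $e=\lceil\log_\gamma b\rceil$. The result lies in $[b,\gamma b]$. Since $b\le n^k$, the exponent $e$ takes $\lambda+O_k(1)$ bits.

We will need several colorings $\chi_1,\dots,\chi_K$, with $K$ independent of $n$. A *colorful pair* $(a,\varphi)$ consists of an index $a$ and an embedding $\varphi$ of $T$ that is colorful under $\chi_a$. For each non-root $z$, the pair *uses* the entry $b_a(T_z,C,v)$, where $C=\chi_a(\varphi(T_z))$ and $v$ is the image of the parent of $z$.

Suppose every entry is either rounded or replaced by $0$, and call the resulting values $\tilde b_a$. A pair *survives* if it uses no zero entry.

**Lemma 1.** *Suppose there are $\mathcal N$ colorful pairs and at least one survives. Given the colorings, the values $\tilde b_a$ and $o(n)$ further bits, one can run a trial with at most $k-1$ scans that either fails or returns a surviving pair. All surviving pairs are returned with the same probability, which is at least $k/(t\mathcal N)$.*

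*Proof.* Define $\tilde c_a$ from $\tilde b_a$ by (2). These values can be computed without scans, and $\tilde c_a(T_z,C,u)\le\gamma^{d_z}c_a(T_z,C,u)$. In particular,
$$W=\sum_{a,v}\tilde c_a(T,[k],v)\le\gamma^{d_{\rm root}}\mathcal N.$$

First draw $(a,v)$ with probability $\tilde c_a(T,[k],v)/W$. To this end, split $[n]$ into intervals of $\lceil\log^2n\rceil$ nodes and store the total weight of each, using $o(n)$ bits. Draw an interval, and recompute the weights inside it. Map the root to $v$, with color set $[k]$.

Now suppose that a non-leaf $z$ has been mapped to $v$ with color set $C$. Draw a partition in (2) with probability equal to its term divided by $\tilde c_a(T_z,C,v)$. Scan $v$. For each child $z_i$, choose a neighbor $u$ with probability
$$\frac{\tilde c_a(T_{z_i},C_i,u)}{\gamma^{d_{z_i}}\,\tilde b_a(T_{z_i},C_i,v)},$$
and map $z_i$ to $u$ with color set $C_i$. By (1) these probabilities sum to at most $1$. With the remaining probability the trial fails.

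For any surviving pair, all factors $\tilde b_a$ and $\tilde c_a$ cancel in the product of these probabilities. The pair is therefore returned with probability
$$W^{-1}\prod_{z\ne\rm root}\gamma^{-d_z}\ge\gamma^{-(k-1)}/\mathcal N\ge k/(t\mathcal N).\qquad∎$$

### 3.2 Skipping half of the rounds

**Theorem 1.** *Let $E_k=\sum_{h=1}^{\lfloor k/2\rfloor}r_h\binom{k-1}h=\Theta((2\sqrt\alpha)^k/k^2)$. There is an urn for all $k$-node trees that has $(E_k+o(1))\,n\lambda$ bits and is $0$-correct on every colored graph. It is built with $2^{O(k)}(n+m)$ arithmetic operations and $\lfloor k/2\rfloor$ sweeps over the edges.*

*Proof.* Store the rounded value of $b(F,C,v)$ whenever $|F|\le k/2$ and $\chi(v)\notin C$. This is $E_k$ entries per node, and each size $|F|$ costs one sweep of (1). These entries serve every $T$.

Apply Lemma 1 with $K=1$. All pairs survive, so a trial succeeds with probability at least $k/t$. Repeating until success gives an exactly uniform copy with at most $t$ scans in expectation. ∎

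For $k=8$ this is $238$ entries per node, against up to $1376$ in the full table. The exact number of colorful copies of each shape, which AGS also needs, takes only $O_k(\log n)$ more bits.

### 3.3 One shape without colors

Sampling from all copies by repeating color coding takes about $e^k$ colorings, each with about $2^k$ entries per node. We show that the factor $e^k$ can be removed from the leading term.

**Theorem 2.** *For every $k$-node tree $T$ and every $\epsilon>0$ there is an urn for $T$ on uncolored graphs with*
$$\Big(\sum_{z\ne\rm root}\binom k{|T_z|}+o(1)\Big)n\lambda\ \le\ (2^{k+2}+o(1))\,n\lambda$$
*bits. The build-up uses $O_{k,\epsilon}(n+m)$ arithmetic operations and gives an $\epsilon$-correct table with probability at least $2/3$.*

We use the skew Bollobás theorem of Frankl [12]. It says that if $A_1,\dots,A_s$ are $h$-sets and $P_1,\dots,P_s$ are $(k-h)$-sets, with $A_i\cap P_i=\emptyset$ for all $i$ and $A_i\cap P_j\neq\emptyset$ for all $i<j$, then $s\le\binom kh$.

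**Lemma 2.** *Let $\mathcal F$ be a finite multiset of $h$-sets and let $s=\binom kh$. For a $(k-h)$-set $P$, let $f(P)$ be the number of members of $\mathcal F$ disjoint from $P$. The positive values of $f$ can be covered by $s$ intervals of the form $[B/s,B]$.*

*Proof.* Otherwise, covering greedily from the top produces sets $P_1,\dots,P_{s+1}$ with $0<f(P_{i+1})<f(P_i)/s$. Then $\sum_{j>i}f(P_j)<f(P_i)$ for every $i$. So some $A_i\in\mathcal F$ avoids $P_i$ and meets every later $P_j$. This contradicts Frankl's theorem. ∎

*Proof of Theorem 2.* We may assume that $\epsilon\le1/k$ and that the set $\Phi$ of embeddings is nonempty. Let $p_k=k!/k^k$, and store $K=\lceil36/(\epsilon^2p_k)\rceil$ independent random colorings.

Let $n_\varphi$ be the number of colorings under which $\varphi$ is colorful. Then $\mathbb E|n_\varphi-Kp_k|\le\sqrt{Kp_k}$. By Markov's inequality, with probability at least $2/3$,
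$$\sum_{\varphi\in\Phi}|n_\varphi-Kp_k|\le\tfrac\epsilon2Kp_k|\Phi|.$$
In that case $\mathcal N\ge Kp_k|\Phi|/2$, and the embedding in a uniform colorful pair is within distance $\epsilon/2$ of uniform.

Fix a non-root $z$, and put $s_z=\binom k{|T_z|}$ and $\theta=\epsilon p_k/(4k)$. For a node $v$, take the multiset of node sets of the embeddings of $T_z$ that send $z$ to a neighbor of $v$. Let $f_v$ be its function from Lemma 2.

Consider an embedding $\psi$ of $T\setminus T_z$ that has node set $P$ and sends the parent of $z$ to $v$. It has exactly $f_v(P)$ extensions in $\Phi$. If $\psi$ is colorful under $\chi_a$, then exactly $b_a(T_z,C,v)$ of these are colorful, where $C=[k]\setminus\chi_a(P)$. In particular $b_a(T_z,C,v)\le f_v(P)$.

Call these colorful pairs *rare at $z$* if $b_a(T_z,C,v)<\theta f_v(P)$. Summing over $\psi$ and $a$, at most $K\theta|\Phi|\le\epsilon\mathcal N/(2k)$ pairs are rare at $z$. By Lemma 2, for each $v$, the entries used at $(z,v)$ by all other pairs lie in $s_z$ intervals of the form $[\theta B/s_z,B]$.

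For each $(z,v)$, choose $s_z$ intervals of this form so as to maximize the number of pairs whose entry is covered. Round the covered entries and replace the others by $0$. The number of pairs that use an entry is its value times $c_a(T\setminus T_z,[k]\setminus C,v)$, with $T\setminus T_z$ rooted at the parent of $z$. So after the dynamic program, each choice takes $O_{k,\epsilon}(1)$ operations.

Summing over $z$, at least $(1-\epsilon/2)\mathcal N$ pairs survive. Repeating the trial of Lemma 1 therefore gives error at most $\epsilon$, with at most $(k-1)t/(k(1-\epsilon/2))\le t$ scans in expectation.

It remains to encode the entries. For each interval, store the largest exponent of a covered entry in $\lambda+O_k(1)$ bits. For each entry, store its interval and the offset of its exponent. This takes $O_{k,\epsilon}(1)$ bits, because $\gamma\ge2^{1/k}$. The total is $\lambda\sum_zs_z+O_{k,\epsilon}(1)$ bits per node. Subtrees of equal size are disjoint, so
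$$\sum_zs_z\le\sum_{h=1}^{k}\frac kh\binom kh\le2\sum_{h=1}^k\binom{k+1}{h+1}\le2^{k+2}.\qquad∎$$

## 4 Lower bounds for arbitrary urns

We now show that these tables cannot be made much smaller.

**Theorem 3.** *Consider an $S$-bit urn whose table is $\frac14$-correct with probability at least $\frac12$ on every input. For all large $n$ the following hold, with absolute hidden constants.*

*(a) Let $k\ge8$. If the inputs are colored graphs and all $k$-node trees may be requested, then $S=\Omega\big((2\sqrt\alpha)^kk^{-2}\,n\lambda\big)$.*

*(b) Let $k\ge26$. There is a $k$-node tree $T$ such that, if the inputs are uncolored graphs and only $T$ is requested, then $S=\Omega(2^kk^{-1/2}\,n\lambda)$. For this tree, Theorem 2 gives a matching upper bound.*

*(c) Let $k\ge26$. Suppose the input graph is colored uniformly at random, the probability $\frac12$ includes this choice, and all $k$-node trees may be requested. Then $S=\Omega(1.27^k\,n\lambda)$.*

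The rest of this section proves the theorem. All three parts use one random graph, the *core*, and differ in what is attached to it.

### 4.1 The core

Let $M\ge1$ be the number of *channels*; it will depend only on $k$. Put
$$\Gamma=\Big\lfloor\sqrt{\log n/\log t}\Big\rfloor,\qquad\Lambda=2M\Gamma,\qquad\mathcal X=[\Lambda]^M,\qquad\omega=\lceil t\,|\mathcal X|\log n\rceil,\qquad\tau=\omega^{12}.$$
Then $\log\Gamma=(\frac12-o(1))\lambda$. Moreover $\omega^\Lambda=n^{o(1)}$, because
$$\Lambda\log\omega=O_k\big(\sqrt{\log n\log t}+\sqrt{\log n}\,\log\log n\big)=o(\log n).$$
Elements of $\mathcal X$ are *types*, and their coordinates are *levels*.

Let $N$ be the largest multiple of $|\mathcal X|\tau^{\Lambda+1}$ that is at most $n/3$. Fix disjoint sets $L$ and $R$ of $N$ nodes each. Choose $x:L\to\mathcal X$ and $y:R\to\mathcal X$ independently and uniformly among the maps that take every value equally often. A pair $(u,w)\in L\times R$ is

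- *light* if $y(w)-x(u)\in[\Gamma]^M$;
- *$i$-heavy* if $y_i(w)=x_i(u)$ and $y_{i'}(w)-x_{i'}(u)\in[\Gamma]$ for all $i'\ne i$.

A pair is *heavy* if it is $i$-heavy for some $i$, which is then unique. Each pair becomes an edge independently, with probability
$$\pi_{uw}=\begin{cases}\omega^{17}/N&\text{if it is light,}\\ \omega^7/N&\text{if it is heavy,}\\0&\text{otherwise.}\end{cases}$$

Finally, split each side into $\eta=N/\tau^{\Lambda+1}=n^{1-o(1)}$ fixed blocks of equal size. For every block, channel $i$ and level $\ell$, add a *collector* labeled $(i,\ell)$. Join it to the nodes of the block whose $i$-th level is $\ell$. There are $o(n)$ collectors. This completes the core.

Let $\rho N^2$ be the number of $i$-heavy pairs, which does not depend on $i$, $x$ or $y$. A right type has at most $\Gamma^{M-1}$ $i$-heavy partner types. It has exactly that many if all its levels exceed $\Gamma$, and at least half of the types satisfy this. Hence
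$$\rho\ge\Gamma^{M-1}/(2|\mathcal X|).\tag{3}$$
The expected number of $i$-heavy edges is $\mu=\rho\,\omega^7N\ge\omega^6N/2$.

By Chernoff bounds, with probability $1-O(1/n)$ the core is *typical*, in the following sense.

- Every node of $L\cup R$ has at most $2\omega^{17}$ neighbors in $L\cup R$.
- For all $i$ and $\ell$, there are $(1\pm o(1))\mu/\Lambda$ $i$-heavy edges whose ends have $i$-th level $\ell$.

In particular, the expected maximum degree of the core is $n^{o(1)}$.

### 4.2 Finding heavy edges requires storing the levels

Let $Z$ be any $S$-bit function of the core. A *run* is a deterministic decision tree, chosen as a function of $Z$, that scans at most $\omega$ distinct nodes of the core. It *finds* an edge if it scans both ends.

**Lemma 3.** *Fix $\beta\in(0,1]$. Suppose that a family of at most $\omega^8N$ runs finds at least $\beta M\mu$ distinct heavy edges in expectation. Then $S\ge(\beta/4-o(1))\,NM\log\Gamma$.*

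The idea is to observe how the runs react to the adjacency list of a single node $u$. Their behavior can reveal that a node $w$ is not a neighbor of $u$, since otherwise they would have gone on to scan it. This happens for many heavy pairs and almost no light pairs, which exposes the levels of $w$.

*Proof.* We may assume $S\le NM\log\Gamma\le\omega N$. Exchanging the sides and reversing the order of the levels preserves the law of the core. So we may also assume that, in expectation, at least $\beta M\mu/2$ heavy edges are found by a run that scans the left end first.

**Step 1: isolating one adjacency list.** Let $J=\omega^2$. Partition $L$ into $L_1,\dots,L_J$ and $R$ into $R_1,\dots,R_J$ by giving each node an independent uniform index.

Let $u\in L_g$ and $h\in[J]$. A run is *assigned to $(u,h)$* if $u$ is the first node of $L_g\cup R_h$ that it scans. For $w\in R_h$, the pair $(u,w)$ is *listed* if $w$ is the second node of $L_g\cup R_h$ scanned by some run assigned to $(u,h)$.

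An edge found with its left end first is listed with probability at least $1-\omega/J$ over the partition. By averaging, we can fix the partition and the map $x$ so that
$$\mathbb E[\#\text{ unlisted heavy edges}]\le(1-\beta/2+o(1))M\mu.\tag{4}$$

For each $(u,h)$ with $u\in L_g$, define the following random variables.

- $A\in\{0,1\}^{R_h}$ is the indicator vector of the neighbors of $u$ in $R_h$.
- $Y$ consists of $y$ and all edges outside $L_g\times R_h$.
- $\Pi$ gives, for each run assigned to $(u,h)$, its index and the nodes it scans up to and including its second node of $L_g\cup R_h$. If there is no second node, all its scanned nodes are given.
- $\Psi$ consists of the neighbors of $u$ outside $R_h$, and the adjacency lists of the nodes in $\Pi$ that lie outside $L_g\cup R_h$.

From $Z$ and $Y$ one can follow every run until it first asks for a node of $L_g\cup R_h$. So the set of assigned runs depends only on $(Z,Y)$. Given also $A$, one can continue the assigned runs and compute $\Pi$.

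Write this simulation as $\Pi=f(Z,Y,A)$. It makes sense with any vector $a$ in place of $A$, keeping $Z$ fixed. Put
$$\mathcal A=\{a\in\{0,1\}^{R_h}:f(Z,Y,a)=\Pi\}.$$
The set $\mathcal A$ is determined by $(Z,\Pi,\Psi)$. Indeed, to test a vector $a$, replay the runs named in $\Pi$ with answers taken from $\Psi$ and $a$, and reject as soon as one departs from $\Pi$.

Given $Y$, the vectors $A$ of the different nodes $u\in L_g$ are independent. So for each $(g,h)$, the quantities $\mathbb I(A;Z\mid Y)$ sum to at most $S$. Therefore
$$\sum_{u,h}\mathbb I(A;Z\mid Y)\le J^2S\le\omega^5N.\tag{5}$$
A run is assigned to at most $\omega J$ pairs $(u,h)$, and each time it adds $O(\omega\log n)=O(\omega^2)$ bits to a prefix-free encoding of $\Pi$. Hence $\sum_{u,h}\mathbb H(\Pi)=O(\omega^{13}N)$, and so
$$\sum_{u,h}\mathbb I(A;Z,\Pi\mid Y)=O(\omega^{13}N).\tag{6}$$

**Step 2: telling heavy pairs from light pairs.** Let $\nu$ be the law of $A$ given $Y$. It is the product measure with marginals $\pi_{uw}$. Order $R$ by node name. For $w\in R_h$ put
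$$p_{uw}=\Pr[A_w=1\mid Y,Z,\Pi,A_{<w}],\qquad q_{uw}=\nu(a_w=1\mid a\in\mathcal A,\ a_{<w}=A_{<w}).$$
The chain rule gives
$$\sum_{w\in R_h}\mathbb E\,d(p_{uw}\|\pi_{uw})=\mathbb I(A;Z,\Pi\mid Y).$$

For fixed $(Y,Z)$, the sets $\mathcal A$ for the different values of $\Pi$ partition the cube, and conditioning on $\Pi$ means conditioning on $A\in\mathcal A$. Using the chain rule over coordinates and then over this partition,
$$\sum_{w\in R_h}\mathbb E\,d(p_{uw}\|q_{uw})=\mathbb E\,\mathrm{KL}\big(P_{A\mid Y,Z,\Pi}\,\|\,\nu(\cdot\mid\mathcal A)\big)\le\mathbb E\,\mathrm{KL}\big(P_{A\mid Y,Z}\,\|\,\nu\big)=\mathbb I(A;Z\mid Y).$$
Sum over $(u,h)$ and apply (5), (6) and the triangle inequality. We obtain
$$\mathbb E\sum_{u,w}(\sqrt{p_{uw}}-\sqrt{q_{uw}})^2\le\omega^5N,\qquad\mathbb E\sum_{u,w}(\sqrt{q_{uw}}-\sqrt{\pi_{uw}})^2=O(\omega^{13}N).\tag{7}$$

For $e\in\{0,1\}$, let $m_e$ be the probability that $(A_{<w},e,a_{>w})\in\mathcal A$ when $a_{>w}$ is drawn from $\nu$. Then, almost surely,
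$$q_{uw}=\frac{\pi_{uw}m_1}{\pi_{uw}m_1+(1-\pi_{uw})m_0}.$$
Call $(u,w)$ *flagged* if $m_1<(1-1/\omega)m_0$. The key point is that **whether $(u,w)$ is flagged is determined by $Z,\Pi,\Psi,A$ and the types $y(w')$ for $w'>w$.** The type $y(w)$ is not needed.

Since $\pi_{uw}\le\frac12$, a flagged pair has $q_{uw}\le(1-\frac1{2\omega})\pi_{uw}$. So a flagged light pair contributes at least $\omega^{15}/(16N)$ to the second sum in (7). Hence
$$\mathbb E[\#\text{ flagged light pairs}]=O(N^2/\omega^2).\tag{8}$$

Now let $U$ be the set of unlisted heavy pairs. Whether $(u,w)\in U$ is determined by $(Y,\Pi)$, so $\mathbb E\sum_Up_{uw}$ equals the left side of (4). Since $\omega^5N=o(\mu)$, the first bound in (7) and the triangle inequality in $L^2$ give
$$\mathbb E\sum_Uq_{uw}\le(1-\beta/2+o(1))M\mu.$$
An unflagged heavy pair has $q_{uw}\ge(1-1/\omega)\,\omega^7/N$. So in expectation $U$ contains at most $(1-\beta/2+o(1))M\rho N^2$ unflagged pairs. There are $M\rho N^2$ heavy pairs in all, and at most $\omega^{10}N=o(\rho N^2)$ pairs are listed. Therefore
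$$\mathbb E[\#\text{ flagged heavy pairs}]\ge(\beta/2-o(1))M\rho N^2.\tag{9}$$

**Step 3: decoding the levels.** For each type $\xi$, independently pick a uniform *representative* $u_\xi\in L$ of that type. Let $\Sigma$ consist of the representatives and the triples $(\Pi,\Psi,A)$ of all pairs $(u_\xi,h)$.

Encode $A$ as a list of neighbors. The expected maximum degree is $n^{o(1)}$, so the triples of all pairs $(u,h)$ have expected total length $N\cdot n^{o(1)}$. Each $u$ is a representative with probability $|\mathcal X|/N$. Hence $\mathbb H(\Sigma)\le n^{o(1)}$.

For each $w\in R$, draw an independent uniform offset $\delta(w)\in[\Gamma]^M$, and define the hint $s(w)=y(w)-\delta(w)$. Each coordinate of a hint takes fewer than $\Lambda+\Gamma$ values, so
$$\mathbb I(y;s)=\mathbb H(s)-NM\log\Gamma\le NM\log(2M+1).$$
Also $\mathbb H(y)\ge NM\log\Lambda-|\mathcal X|\log(N+1)$. Therefore
$$\mathbb H(y\mid s)\ge(1-o(1))NM\log\Gamma.\tag{10}$$

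We guess $\delta_i(w)$ from $(Z,\Sigma,s,y_{>w})$ as follows. For $e\in[\Gamma]$, let $\xi_e$ be $s(w)$ with its $i$-th coordinate increased by $e$. Output the least $e$ such that $\xi_e\in\mathcal X$ and $(u_{\xi_e},w)$ is flagged. If there is none, output $1$.

For $e<\delta_i(w)$, the pair $(u_{\xi_e},w)$ is light whenever it exists. By (8), the expected number of nodes $w$ that form a flagged light pair with some representative is $O(N|\mathcal X|/\omega^2)=o(N)$. So only $o(NM)$ guesses stop too early, in expectation.

For $e=\delta_i(w)$, the vector $\xi_e$ is uniform over $\Gamma^{M-1}$ vectors, which include all $i$-heavy partner types of $y(w)$. Flags are independent of the offsets and the representatives. So, given the core, each flagged $i$-heavy pair $(u,w)$ equals $(u_{\xi_e},w)$ with probability $|\mathcal X|/(N\Gamma^{M-1})$. By (9) and (3), the expected number of correct guesses is at least $(\beta/4-o(1))NM$.

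Apply the chain rule in decreasing order of $w$, and Fano's inequality to each guess. This gives
$$\mathbb H(y\mid Z,\Sigma,s)\le NM+(1-\beta/4+o(1))NM\log\Gamma.$$
Finally, $\mathbb H(y\mid s)\le S+\mathbb H(\Sigma)+\mathbb H(y\mid Z,\Sigma,s)$. Comparing with (10) proves the lemma. ∎

### 4.3 From urns to runs

A *completion* is a fixed set of further edges on $[n]$, none of which touches $L\cup R$. It may come with a coloring that is independent of the core. The input $G$ is the core together with its completion, and unused nodes are isolated. A scan of $G$ can be simulated by at most one scan of the core.

We divide the channels evenly among some requests, so that each request owns $M_0$ channels. For a request $T$, let $\sigma(e)$ be the probability that $e$ is the only $L$–$R$ edge of a uniform target copy. The completion is *spreading* if the following holds with probability $1-o(1)$. Every request $T$ has a set $E_T$ of edges, each heavy for one of its channels, such that
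$$\sum_{e\in E_T}\sigma(e)=1-o(1)\qquad\text{and}\qquad\sigma(e)\le\frac{10}{M_0\mu}\ \text{ for all }e\in E_T.$$

**Lemma 4.** *If the completion is spreading, then an urn as in Theorem 3 that serves its requests has $S=\Omega(Mn\lambda)$.*

*Proof.* For each request, execute the sampler $r=\lceil M_0\mu\rceil$ times. Abort an execution if it attempts more than $\omega-2$ scans. If its output has exactly one $L$–$R$ edge, scan both ends of that edge. There are at most $M\mu+M\le\omega^8N$ executions.

With probability at least $\frac12-o(1)$, the table is $\frac14$-correct and the sets $E_T$ exist. Suppose this happens. By Markov's inequality, an execution is aborted with probability $o(1)$.

Let $\sigma'(e)$ be the probability that an execution ends with the edge $e$, and put $z_e=\min(\sigma(e),\sigma'(e))$. Then $\sum_{e\in E_T}z_e\ge\frac34-o(1)$, and $rz_e\le11$ for $e\in E_T$. Such an edge is found with probability at least $1-\exp(-rz_e)\ge rz_e/12$.

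Different requests have disjoint sets $E_T$. So, overall, the expected number of heavy edges found is at least $(\frac1{32}-o(1))M\mu$. By averaging, fix the coloring and all coins of the urn so that this still holds. The executions become runs, and Lemma 3 applies with $\beta=1/33$. ∎

It remains to construct spreading completions with many channels.

### 4.4 Worst-case colorings

*Proof of Theorem 3(a).* Let $j=\lfloor k/2\rfloor-4$. A channel is a pair $i=(F,C)$, where $F$ is a rooted tree on $j$ nodes and $C$ is a $j$-subset of the colors $[2j]$. Thus
$$M=r_j\binom{2j}j=\Theta\big((2\sqrt\alpha)^k/k^2\big).$$

For each side, channel $i=(F,C)$ and level $\ell$, add a *hub* adjacent to all collectors labeled $(i,\ell)$ on that side.

- The left hub gets $\tau^\ell$ pendant leaves. It is also joined to the root of a private copy of $F$, colored bijectively with $C$.
- The right hub gets $\tau^{\Lambda-\ell}$ pendant leaves. It is also joined to the root of a private copy of $F$, colored bijectively with $[2j]\setminus C$.

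If $j=0$, the private trees are empty. Give eight further colors to the following eight classes: left pendant leaves, left hubs, left collectors, $L$, $R$, right collectors, right hubs, right pendant leaves. If $k$ is odd, each left hub gets one more leaf, which takes the last color. We have added $o(n)$ nodes.

A colorful $k$-treelet contains one node of each class, and edges between classes only join consecutive ones. So these eight nodes form a path through an $L$–$R$ edge $uw$. The treelet must also contain all colors in $[2j]$, and it can reach only the private trees of its two hubs. It therefore contains both of them entirely, and their channels have the form $(F,C)$ and $(F',C)$. Call its shape $T_{F,F'}$.

The shape determines the unordered pair $\{F,F'\}$. This is trivial for $j\le1$. For $j\ge2$, the centroids are $u$ and $w$ if $k$ is even, and $u$ alone if $k$ is odd. Walking away from them in either direction, the first node of degree at least three is a hub. Its only outward branch with more than one node is its private tree.

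Let the request $T_{F,F}$ own all channels $(F,C)$. For each such channel $i$ and each edge $uw$, it has exactly
$$\tau^{\Lambda+x_i(u)-y_i(w)}$$
colorful copies, and it has no others. This number is $\tau^\Lambda$ if $uw$ is $i$-heavy, and at most $\tau^{\Lambda-1}$ otherwise.

A typical core has at most $2\omega^{17}N=o(\tau\mu)$ edges between $L$ and $R$, of which $(1\pm o(1))\mu$ are $i$-heavy. So the completion is spreading, and Lemma 4 gives the claim. ∎

### 4.5 Uncolored graphs

Without colors, we use degrees and distances to force the tree into position. We prepare the constructions for (b) and (c) together.

Let $j=\lfloor k/2\rfloor-10\ge3$. A rooted tree $F$ on $j$ nodes is *bushy* if every non-leaf has at least two children. To put a *crown* of shape $F$ on a node $a$, add a path $a,a_1,a_2$, attach a leaf to $a_2$, and join $a_2$ to the root of a new copy of $F$.

The tree $T_F$ consists of a *spine* $z_0,\dots,z_9$, with two leaves and a crown of shape $F$ on each of $z_0$ and $z_9$. This gives $2j+20$ nodes. If $k$ is odd, we attach a second leaf to $a_2$ in the crown on $z_0$, and in all crowns on the left hubs defined next.

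For each side, channel $i$ and level $\ell$, add a hub. Join it to each of its $\eta$ collectors by a *connecting path* with two new inner nodes. Put $\kappa$ crowns on it. Then add pendant leaves until its degree is $\eta\tau^\ell$ for a left hub, or $\eta\tau^{\Lambda+1-\ell}$ for a right hub. These degrees are at most $N/\tau$, so we have added $o(n)$ nodes.

There are two variants.

- **Shared crowns.** Here $F$ is the star with $j-1$ leaves, rooted at its center, and $\kappa=1$. Take a set $Q$ of $2j-2$ new nodes. The channels are the $(j-1)$-subsets $C$ of $Q$. For a hub of channel $C$, identify the leaves of its copy of $F$ with $C$ on the left, and with $Q\setminus C$ on the right. The single request $T_F$ owns all channels.
- **Private crowns.** The channels are the bushy trees $F$, and $\kappa=\omega$. The crowns on the hubs of channel $F$ have shape $F$. The request $T_F$ owns channel $F$.

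**Lemma 5.** *In both variants, for a typical core and any request $T$, there is a number $X\ge n^{4-o(1)}$ with the following property. For each channel $i$ of $T$ and each $i$-heavy edge $uw$, there are $(1\pm o(1))X$ embeddings whose spine joins the left hub $(i,x_i(u))$ to the right hub $(i,y_i(w))$ through $uw$. These contain no other $L$–$R$ edge. All other embeddings of $T$ together number $o(\mu X)$.*

*Proof.* The graph has three properties.

1. Every neighbor of a hub has degree at most $2$.
2. Distinct hubs are at distance at least $8$.
3. Every node other than a hub has degree at most $n^{o(1)}$.

By property 1, a node of $T$ that has a neighbor of degree at least $3$ cannot be mapped to a hub. Since $F$ is bushy, this leaves only $z_0,z_2,\dots,z_7,z_9$. By property 2, either both $z_0$ and $z_9$ go to hubs, or at most one node does.

In the second case, root $T$ at a leaf and embed it from the root downward. The root has at most $n$ choices, and so do the at most three children of a node mapped to a hub. Every other node has $n^{o(1)}$ choices, by property 3. This gives at most $n^{4+o(1)}$ embeddings.

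Now suppose $z_0$ and $z_9$ go to hubs. The only nodes of degree at least $3$ at distance $2$ from a hub are the nodes $a_2$ of its crowns. It follows that each crown of $T$ is mapped onto a crown of its hub, of the same shape.

The spine must leave both hubs by connecting paths. With shared crowns, the only crown is already occupied. With private crowns, a crown is a dead end. So $z_3$ and $z_6$ go to collectors, and $z_4z_5$ goes to an $L$–$R$ edge $uw$. The two hubs are a left hub $(i,x_i(u))$ and a right hub $(i',y_{i'}(w))$.

We claim that $i=i'$ and that $T$ owns this channel. With private crowns, both hubs carry the shape $F$. With shared crowns, injectivity gives $C\cap(Q\setminus C')=\emptyset$, and so $C=C'$.

Conversely, every channel $i$ of $T$ and every edge $uw$ give such embeddings. At a hub of degree $d$, the two leaves can be placed in $(d-2)(d-3)$ ways. The number of embeddings for $(i,uw)$ is therefore
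$$(1\pm o(1))\,X\,\tau^{2(x_i(u)-y_i(w))},\qquad X=c_T\,\kappa^2\eta^4\tau^{2\Lambda+2},$$
where $c_T\ge1$ depends only on $T$.

The pairs $(i,uw)$ in which $uw$ is not $i$-heavy contribute $O(M\omega^{17}NX/\tau^2)=o(\mu X)$ in total. The $n^{4+o(1)}$ embeddings of the second case are also $o(\mu X)$, since $\mu X\ge n^{5-o(1)}$. ∎

*Proof of Theorem 3(b).* Use shared crowns. By Lemma 5 the completion is spreading. Lemma 4 applies with $M=\binom{2j-2}{j-1}=\Theta(2^k/\sqrt k)$.

For the matching upper bound, note that $T_F$ has only $O(1)$ non-leaf nodes. So the sum in Theorem 2 is $O(2^k/\sqrt k)$. ∎

### 4.6 Random colorings

*Proof of Theorem 3(c).* Use private crowns. Fix a typical core and a request $T$. Call an embedding *standard* if it is one of those that Lemma 5 associates with a heavy edge. There are $(1\pm o(1))\mu X$ standard embeddings.

Standard embeddings whose heavy edges have different levels in the channel of $T$ are node-disjoint. Each level carries a $(1\pm o(1))/\Lambda=o(1)$ fraction of them. By Chebyshev's inequality, with probability $1-o(1)$ the number of colorful standard embeddings is $(1\pm o(1))p_k\mu X$, where $p_k=k!/k^k$. The other embeddings are negligible even before coloring.

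Now fix a heavy edge $e$ of this channel. Its standard embeddings all use the same ten spine nodes. Given the colors of these nodes, each embedding is colorful with probability at most
$$p_k\Big/\prod_{a=0}^9(1-a/k)\le8p_k,$$
where we used $k\ge26$.

Since $\kappa$ and the hub degrees tend to infinity, two random standard embeddings through $e$ are disjoint outside the spine with probability $1-o(1)$. Apply Chebyshev's inequality conditionally on the spine colors. With probability $1-o(1)$, at most $9p_kX$ of these embeddings are colorful.

Let $E_T$ be the set of edges $e$ for which this bound holds. By Markov's inequality, with probability $1-o(1)$ it omits only $o(\mu)$ heavy edges of the channel, and these carry $o(\mu X)$ embeddings. The number of requests is fixed, so the completion is spreading.

It remains to count the channels. Take a path starting at the root, and attach at least one leaf to each of its nodes and at least two to the last. The resulting trees are bushy. Those on $j$ nodes correspond to the compositions of $j-1$ into parts of size at least $2$, which are counted by Fibonacci numbers. Hence
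$$M=\Omega\Big(\big(\tfrac{1+\sqrt5}2\big)^{k/2}\Big)=\Omega(1.27^k),$$
and Lemma 4 completes the proof. ∎

## 5 Conclusions

Round skipping and short counts can both be pushed well beyond [10]. It is enough to keep branches on at most $k/2$ nodes, with about $\log\log n$ bits per count. For read-only urns with polylogarithmically many scans and worst-case colorings, the resulting table is optimal up to an absolute constant. In the same model, exponential space per node is still necessary when the colors are random or absent.

Two questions remain open. The first is the correct base for random colorings, which lies between $1.27$ and $2\sqrt\alpha$. The second is how much can be saved by samplers that update their memory between requests.
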